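\documentclass[twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\FK}{\mathcal{FK}}
\newcommand{\IK}{\mathcal{IK}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\lie}[1]{\mathfrak{#1}}
\newcommand{\torus}{\mathbb{T}}
\newcommand{\cV}{\mathcal{V}}

\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\title{Small-time inverse-kinematics planners\\
with $n+O(\log n)$ motion primitives\\
for generic driftless systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds the number of motion primitives with which a driftless
system with two reversible inputs can reach a whole neighborhood of its
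initial configuration in arbitrarily short time. In dimension $n\ge3$, at
least $n$ primitives are needed, the classical proof of Chow's theorem
gives $2n-1$, and some controllable systems need $2n-2$. We show that the
factor two is exceptional. On every $n$-manifold, an open and dense set of
pairs of smooth vector fields admits smooth local planners with at most
$n+10\log_2 n$ primitives at every point. On every Lie group whose
complexified Lie algebra is simple, $n+C\log_2 n$ primitives suffice for
all left-invariant pairs outside a proper algebraic set, where $C$ is an
absolute constant.
\end{abstract}

\section{Introduction}

This paper studies how often an underactuated system must switch between
its input vector fields in order to perform an arbitrary small maneuver.
Each flow contributes one coasting time, so a system of dimension $n$ needs
at least $n$ flows. For mechanical systems steered through a kinematic
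reduction, each switch requires a stop~\cite{BL}, and one would like to
stay close to this count.

Mart{\'\i}nez, Cort\'es, and Bullo~\cite{MCB} call a planner
\emph{switch-optimal} if it uses exactly $n$ flows. They construct such
planners on $\mathrm{SE}(2)$ and $\mathrm{SO}(3)$, and they find two-input
systems on $\mathrm{SE}(2)\times\real$ that need one more flow. Their
catalog raises the question of how large the excess over $n$ is for a
typical system of high dimension. We prove that, for local planning, it is
at most logarithmic, even if the maneuver must be arbitrarily short.

\subsection*{Literature review}

Under the Lie algebra rank condition, $n$ short flows reach a set with
nonempty interior; see Krener~\cite{Kr} and~\cite[Ch.~8]{AS}. This set need
not be a neighborhood of the initial point. The usual remedy is to retrace
one of the plans, which leads to $2n-1$ flows. For small-time planning with
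two generic inputs, we know of no earlier bound that improves on this by
more than an additive constant. Planners that synthesize Lie brackets one
at a time, as in~\cite{LS}, spend several flows on each bracket.

Without a bound on time, the number of flows needed to cover a Lie group is
called the order of generation. It is known for $\mathrm{SO}(3)$~\cite{Lo},
and upper bounds for other compact groups appear in~\cite{SL,DA}. In
quantum control, Harel and Akulin~\cite{HA} propose to reach $d\times d$
unitary matrices with $d^2$ pulses, starting from a numerically computed
nonsingular factorization of the identity. Lloyd and Maity~\cite{LM} also
study sequences whose length is of order $d^2$. Our main task is to prove
that short nonsingular factorizations exist with few factors.

Our proof passes through sums of points on curves. For such sums, the
factor two between generic and arbitrary targets appears in the bound of
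Blekherman and Teitler~\cite{BT}. Nested pairs of points, and the count of
binary digits that comes with them, occur in the work of Cohen and
Handel~\cite{CH} on $k$-regular maps of the plane. We use neither result,
but our construction is related to both. The argument in
Lemma~\ref{lem:codim} is a standard one from singularity theory;
see~\cite{To}.

\subsection*{Problem statement}

Let $V_1=X$ and $V_2=Y$ be smooth vector fields on a manifold $M$ of
dimension $n\ge2$, and let $\phi_V^t$ denote the flow of $V$. A
\emph{motion primitive} is a flow along $X$ or $Y$ for a real
\emph{coasting time} of either sign. A point $p\in M$ and a multiindex
$(i_1,\dots,i_N)\in\{1,2\}^N$ determine the forward-kinematics map
\[
 \FK_p(t_1,\dots,t_N)
 =\phi^{t_N}_{V_{i_N}}\circ\dots\circ\phi^{t_1}_{V_{i_1}}(p).
\]
The \emph{duration} of the plan $t$ is $|t|=\sum_l|t_l|$.

We define $\nu(p)$ as the least $N$ with the following property. For every
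$\delta>0$, there are a multiindex of length $N$, a neighborhood $U$ of
$p$, and a smooth map $\IK\colon U\to\real^N$ such that
\[
 \FK_p\circ\IK=\operatorname{id}_U,\qquad |\IK|<\delta .
\]
The problem is to estimate $\nu(p)$. For left-invariant systems this number
does not depend on $p$, and we write $\nu$.

\subsection*{Contribution}

We obtain one result for general systems and one for left-invariant
systems. The second does not follow from the first, because left-invariant
pairs form a finite-dimensional family.

\begin{theorem}\label{thm:generic}
(Generic systems). Let $M$ be a smooth manifold of dimension $n\ge2$. There
is a set of pairs $(X,Y)$, open and dense in the Whitney $C^\infty$
topology, for which
\[
 n\le\nu(p)\le n+10\log_2 n\quad\text{at every }p\in M .
\]
\end{theorem}

\begin{theorem}\label{thm:simple}
(Generic systems on simple groups). There is an absolute constant $C$ with
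the following property. Let $G$ be a real Lie group of dimension $n$ whose
Lie algebra $\lie g_0$ has simple complexification. For all $(X,Y)$ outside
a proper algebraic subset of $\lie g_0\times\lie g_0$,
\[
 n+1\le\nu\le n+C\log_2 n .
\]
\end{theorem}

Theorem~\ref{thm:simple} covers $\mathrm{SU}(d)$ and $\mathrm{SL}(d,\real)$
for $d\ge2$, the real and compact symplectic groups, and $\mathrm{SO}(d)$
for $d\ge5$. For instance, two generic traceless Hamiltonians, applied with
either sign, produce every element of $\mathrm{SU}(d)$ near the identity
with $d^2+O(\log d)$ short pulses. Both upper bounds extend to more than
two inputs, since the additional inputs can be ignored.

Our planners come from the implicit function theorem and are not in closed
form. The neighborhood $U$ depends on $\delta$, and we do not estimate its
size. The constants are not optimized; the bound in
Theorem~\ref{thm:generic} is below $2n-1$ for $n\ge61$.

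Section~\ref{sec:elementary} collects the elementary bounds.
Section~\ref{sec:dyadic} constructs the planners under explicit rank
conditions. Sections~\ref{sec:generic} and~\ref{sec:simple} verify these
conditions in the two settings above.

\subsection*{Notation}

A zero of a smooth map is \emph{regular} if the differential there is onto.
A plan $t$ is a \emph{regular loop} at $p$ if $\FK_p(t)=p$ and $d\FK_p(t)$
is onto. By the implicit function theorem, $\nu(p)\le N$ if and only if
there are arbitrarily short regular loops at $p$ with at most $N$
primitives.

We write $\ad_XY=[X,Y]$, and we use the pullbacks
\[
 Y_x=(\phi_X^x)^*Y,\qquad X_x=(\phi_Y^x)^*X .
\]
The $a$th derivative of $Y_x$ at $x=0$ is $\ad_X^aY$. The flow of $Y_x$ is
$\phi_X^{-x}\circ\phi_Y^t\circ\phi_X^x$. Hence $m$ consecutive flows along
fields of the form $Y_x$ take at most $2m+1$ primitives.

We denote the divided differences of a smooth curve $f$ by
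$f[z_1,\dots,z_a]$. They depend smoothly on the nodes, and they equal
$f^{(a-1)}(z)/(a-1)!$ when all nodes equal $z$. The functionals
$f\mapsto f[z_1,\dots,z_a]$, $1\le a\le d$, form a basis of the space
spanned by the Hermite interpolation data at $z_1,\dots,z_d$;
see~\cite{dB}.

\section{Elementary bounds}\label{sec:elementary}

\begin{lemma}\label{lem:elementary}
(Bounds for arbitrary systems).
\begin{enumerate}
\item We always have $\nu(p)\ge n$. If the Lie closure of $\{X,Y\}$ has
full rank at $p$, then $\nu(p)\le2n-1$.
\item If $X$ and $Y$ are analytic and $n\ge3$, then $\nu(p)\ge n+1$.
\item For $n\ge3$, the controllable system on $\real^n$ given by
\begin{equation}\label{eq:chained}
 X=\partial_x,\qquad Y=\sum_{a=0}^{n-2}x^a\,\partial_{w_a}
\end{equation}
has $\nu(0)\ge2n-2$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(i) The lower bound is clear. By~\cite{Kr}, there are arbitrarily short
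plans with $n$ primitives at which $\FK_p$ has rank $n$. Follow such a
plan, retrace it, and merge the two middle primitives. The result is a
regular loop.

(ii) Otherwise, one multiindex of length $n$ has arbitrarily short regular
loops. They are isolated points of the analytic set $\FK_p^{-1}(p)$. They
differ from $0$, since $d\FK_p(0)$ has rank at most two. Thus infinitely
many isolated points accumulate at $0$. This is impossible, because the
connected components of an analytic set form a locally finite
family~\cite{BM}.

(iii) Consider the target with $w_{n-2}\ne0$ and all other coordinates
zero. A plan ends at $w_a=\sum_l y_lx_l^a$, where the $x_l$ are the distinct
values of $x$ at which $Y$ is used and $y_l$ is the total signed time spent
there. If there are at most $n-2$ such values, then $w_0=\dots=w_{n-3}=0$
forces all $y_l$ to vanish. So there are at least $n-1$ values, and at
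least $n-1$ flows along $Y$. Visiting these values and returning to $x=0$
takes at least $n-1$ flows along $X$.
\end{IEEEproof}

\begin{remark}{\rm
The fields~\eqref{eq:chained} are left-invariant on a nilpotent group of
dimension $n$. Thus controllability and invariance alone do not remove the
factor two. Part (ii) is consistent with the switch-optimal planners
of~\cite{MCB}, whose coasting times need not be small near the identity.}
\end{remark}

\section{Dyadic planners}\label{sec:dyadic}

A short flow along $Y_x$ for time $y$ costs two primitives and moves $p$ by
about $yY_x(p)$. We call $x$ the \emph{node} and $y$ the \emph{weight}. At
a loop in which all weights vanish, the nodes have no effect, and half of
the primitives are wasted. We therefore look for loops with nonzero
weights.

Suppose that we can use two nearby curves, $\Psi$ and
$\Psi+\varepsilon\Gamma$. Take one point on each, with nearly equal nodes
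and large, nearly opposite weights. As $\varepsilon\to0$, their sum
satisfies
\begin{multline}\label{eq:pair}
 \frac y\varepsilon(\Psi+\varepsilon\Gamma)(x)
 +\Big(\alpha-\frac y\varepsilon\Big)\Psi(x+\varepsilon\theta)\\
 \longrightarrow\; y\Gamma(x)+\alpha\Psi(x)-y\theta\Psi'(x).
\end{multline}
Two of the four parameters now act linearly. The other two describe a
weighted point on $\Gamma$. What remains is a problem of the original kind
with half as many points. We shall repeat this step logarithmically many
times, at a bounded cost for each repetition.

\subsection{Rank conditions}

For an integer $k\ge1$, put
\begin{equation}\label{eq:sizes}
 q=\lfloor\log_2k\rfloor,\quad k_j=\lfloor k/2^j\rfloor,\quad
 d_j=2k_{j+1}.
\end{equation}
Then $D(k):=\sum_{j=0}^{q-1}d_j=2k-2s(k)$, where $s(k)$ is the number of
ones in the binary expansion of $k$.

To an integer $c\ge1$, called a \emph{size}, we associate the least $k$
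with $D(k)\ge c$, together with the numbers~\eqref{eq:sizes}. Since
$D(1)=0$ and $D(k)\ge k-1$, we have $2\le k\le c+1$. Also $D(k-1)\le c-1$
and $s(k-1)\le\log_2k$, so $2k\le c+1+2\log_2k$. Therefore
\begin{equation}\label{eq:cost}
 2k+8q-6\le c+10\log_2(c+1)-5=:N(c).
\end{equation}

Given small parameters $\xi=(\xi_0,\dots,\xi_{q-1})$, consider the curves
\begin{equation}\label{eq:curves}
 \Psi_0(x)=Y_x(p),\qquad \Psi_j(x)=[Y_{\xi_j},Y_x](p),
\end{equation}
where $1\le j<q$. The \emph{dyadic space} of size $c$ is
\[
 E_c(X,Y;\xi)=\spn\{\Psi_j^{(a)}(\xi_0)\mid 0\le j<q,\ 0\le a<d_j\}.
\]
Spaces of the form $E_c(Y,X;\xi)$ are called dyadic spaces of the opposite
type.

\begin{proposition}\label{prop:planner}
(Inversion under rank conditions). Fix sizes $c_1,\dots,c_L$ and a type for
each of them. Assume the following.
\begin{itemize}
\item[(A)] The vectors $\ad_X^aY(p)$ and $\ad_Y^aX(p)$, $a\ge0$, together
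span $T_pM$.
\item[(B)] There are dyadic spaces $E^1,\dots,E^L$ of these sizes and
types, with arbitrarily small parameters, such that
$\real X(p)+E^1+\dots+E^L=T_pM$.
\end{itemize}
Then $\nu(p)\le1+N(c_1)+\dots+N(c_L)$.
\end{proposition}

The rest of this section proves the proposition.

\subsection{The first-order problem}

Call a nonempty subset $\cV$ of a finite-dimensional real vector space $W$
\emph{ample} if it lies in no finite union of linear hyperplanes. The image
of an ample set in a quotient of $W$ is ample.

\begin{lemma}\label{lem:perturb}
(Removal of degeneracies). Let $z_0$ be a regular zero of a smooth map $F$
from an open subset of a Euclidean space to $W$. Let $\cV\subset W$ be
ample, and let $\ell_1,\dots,\ell_m$ be nonconstant affine functions. Then
there are $v\in\cV$ and $\mu\in\real$ such that $F+\mu v$ has a regular
zero at which no $\ell_i$ vanishes.
\end{lemma}

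\begin{IEEEproof}
Let $A=dF(z_0)$. If $d\ell_i$ vanishes on $\ker A$, then
$d\ell_i=\lambda_i\circ A$ for a nonzero covector $\lambda_i$. Choose
$v\in\cV$ outside the kernels of these covectors. Each remaining $d\ell_i$
is nonconstant on the affine space $A^{-1}(-v)$. Hence there is $\zeta$
with $A\zeta=-v$ and $d\ell_i(\zeta)\ne0$ for all $i$.

Since $F$ is a submersion at $z_0$, there is a smooth curve $z(\mu)$ with
$z(0)=z_0$, $z'(0)=\zeta$, and $F(z(\mu))=-\mu v$. Any sufficiently small
$\mu\ne0$ has the required properties.
\end{IEEEproof}

In the next lemma, $k\ge2$ is fixed and we use~\eqref{eq:sizes}. For
$1\le l\le k$, let $\rho(l)$ be the largest $j$ with $l\le k_j$.

\begin{lemma}\label{lem:split}
(Repeated splitting). Let $\cV\subset W$ be ample, let $I$ be an open
interval, and let $\xi_0\in I$. Let $\Psi_0,\dots,\Psi_{q-1}\colon I\to W$
be smooth, put $\Psi_q=0$, and set
\[
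 E=\spn\{\Psi_j^{(a)}(\xi_0)\mid 0\le j<q,\ 0\le a<d_j\}.
\]
For $0\le i\le q$, let $\Phi_i(\eta,x)\in W$ be smooth for $x\in I$ and
$\eta$ near $0\in\real^q$. Assume that $\Phi_0(\eta,x)=\Psi_0(x)$ and
\begin{equation}\label{eq:rows}
 \Phi_i(\eta,x)=\Psi_0(x)+\sum_{j=1}^i\eta_j\Psi_j(x)+O(|\eta|^2).
\end{equation}
Finally, let $H$ be a smooth map from an open subset of a Euclidean space
to $W$, and let $u_0$ satisfy
\[
 H(u_0)\in E,\qquad \operatorname{im}dH(u_0)+E=W .
\]
Then there are arbitrarily small $\eta$, and for each a linear combination
$b$ of $q-1$ elements of $\cV$, such that
\begin{equation}\label{eq:first}
 (u,x,y)\longmapsto H(u)+\sum_{l=1}^ky_l\Phi_{\rho(l)}(\eta,x_l)+b
\end{equation}
has a regular zero with $x\in I^k$ and $y\in\real^k$.
\end{lemma}

\begin{IEEEproof}
We define maps $F_q,\dots,F_0$ and carry a regular zero from each to the
next. Along the way we choose nonzero numbers
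$\varepsilon_q,\dots,\varepsilon_1$, in that order.

\emph{Step 1: the maps.} For $1\le j\le q$ and $j<i\le q$, define curves
\[
 \Gamma_{j,j}=\Psi_j,\qquad
 \Gamma_{j,i}=\Psi_j+\varepsilon_{j+1}\Gamma_{j+1,i}.
\]
For $j=0$, put $\Gamma_{0,i}=\Phi_i(\eta,\cdot)$ with
\[
 \eta=(\varepsilon_1,\ \varepsilon_1\varepsilon_2,\ \dots,\
 \varepsilon_1\cdots\varepsilon_q).
\]
Thus $\Gamma_{0,0}=\Psi_0$, and $\Gamma_{j,i}$ depends only on
$\varepsilon_{j+1},\dots,\varepsilon_q$. For $0\le j<i$, the quotient
\begin{equation}\label{eq:quotient}
 (\Gamma_{j,i}-\Psi_j)/\varepsilon_{j+1}
\end{equation}
extends smoothly to $\varepsilon_{j+1}=0$, where it equals
$\Gamma_{j+1,i}$. This is the definition if $j\ge1$, and it follows
from~\eqref{eq:rows} if $j=0$.

For $x\in I^{k_{j+1}}$, let $e_j(x)\in I^{k_j}$ be the list $(x,x)$ if
$k_j$ is even, and $(x,x,\xi_0)$ if $k_j$ is odd. Write
$(x,x)=(z_1,\dots,z_{d_j})$, and let $D_j(x)$ be the matrix with columns
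$\Psi_j[z_1,\dots,z_a]$, $1\le a\le d_j$. Starting with a matrix $B_0$ that
has no columns, define
\[
 B_{j+1}(x)=\big[\,B_j(e_j(x))\ \big|\ D_j(x)\,\big],
 \qquad x\in I^{k_{j+1}}.
\]
These matrices are smooth in $x$, also where nodes coincide. For
$x\in I^{k_j}$ and $y\in\real^{k_j}$, set
\[
 F_j(u,x,y,w)=H(u)+\sum_{l=1}^{k_j}y_l\Gamma_{j,\rho(l)}(x_l)+B_j(x)w .
\]
The map~\eqref{eq:first} is $F_0+b$. Call a point \emph{separated} if its
nodes $x_l$ are distinct and its weights $y_l$ are nonzero.

\emph{Step 2: the first zero.} We have $k_q=1$ and $\Gamma_{q,q}=0$. The
columns of $B_q(\xi_0)$ are the vectors $\Psi_j^{(a)}(\xi_0)/a!$ that span
$E$. Choose $w$ with $B_q(\xi_0)w=-H(u_0)$. By the assumption on $H$, the
point $(u_0,\xi_0,1,w)$ is a separated regular zero of $F_q$.

\emph{Step 3: splitting.} Let $0\le j<q$, and suppose that $F_{j+1}+b$ has
a separated regular zero. Write $w=(w',w'')$ according to the two blocks of
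$B_{j+1}$. Near this zero the nodes are distinct. Hence the divided
differences at $(x,x)$ and the functionals $f(x_l)$, $f'(x_l)$ are related
by an invertible matrix that is smooth in $x$. Since the weights are
nonzero, we may replace $w''$ by local coordinates
$(\alpha,\theta)\in\real^{k_{j+1}}\times\real^{k_{j+1}}$ in which
\[
 D_j(x)w''=\sum_l\big(\alpha_l\Psi_j(x_l)-y_l\theta_l\Psi_j'(x_l)\big).
\]

For $\varepsilon=\varepsilon_{j+1}\ne0$, put
\[
 \hat x=(x,\ x+\varepsilon\theta),\qquad
 \hat y=(y/\varepsilon,\ \alpha-y/\varepsilon).
\]
If $k_j$ is odd, append the node $\xi_0$ with weight $0$. All new indices
$l>k_{j+1}$ have $\rho(l)=j$. Therefore, with sums over $l\le k_{j+1}$,
\begin{align*}
 F_j(u,\hat x,\hat y,w')
 &=H(u)+B_j(\hat x)w'\\
 &\quad+\sum_ly_l\,
   \frac{\Gamma_{j,\rho(l)}(x_l)-\Psi_j(x_l)}{\varepsilon}\\
 &\quad+\sum_l\alpha_l\Psi_j(x_l+\varepsilon\theta_l)\\
 &\quad-\sum_ly_l\,
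   \frac{\Psi_j(x_l+\varepsilon\theta_l)-\Psi_j(x_l)}{\varepsilon}.
\end{align*}
By the property of~\eqref{eq:quotient}, the right-hand side extends
smoothly to $\varepsilon=0$. There $\hat x=e_j(x)$, and the extension is
exactly $F_{j+1}$ in the coordinates $(u,x,y,w',\alpha,\theta)$.

A regular zero persists under a small smooth perturbation. So, for every
sufficiently small $\varepsilon\ne0$, the right-hand side plus $b$ has a
regular zero. By the chain rule, its image $(u,\hat x,\hat y,w')$ is a
regular zero of $F_j+b$. Fix such an $\varepsilon$.

\emph{Step 4: separation.} If $j\ge1$, apply Lemma~\ref{lem:perturb} to
$F_j+b$ and to the functions $y_l$ and $x_l-x_{l'}$, $l\ne l'$. After a
multiple of one element of $\cV$ is added to $b$, the map $F_j+b$ has a
separated regular zero. We can then repeat Step~3.

Step~4 is used for $j=q-1,\dots,1$, so $b$ has the stated form. The number
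$\varepsilon_1$ is chosen last and may be arbitrarily small. Hence so may
$\eta$.
\end{IEEEproof}

\subsection{Realization by motion primitives}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:planner}]
Fix $\delta>0$, small enough for all the flows below to be defined near
$p$. Let $I=(-\delta,\delta)$, and choose the spaces in (B) with parameters
in $I$. Put
\[
 \cV=\{\alpha Y_\zeta(p)+\beta X_\zeta(p)\mid
 \alpha,\beta\in\real,\ \zeta\in I\}.
\]
This set is ample. Indeed, for a nonzero covector $\lambda$, condition (A)
says that one of $\lambda(Y_\zeta(p))$ and $\lambda(X_\zeta(p))$ has a
nonzero Taylor series at $\zeta=0$. That function is nonzero for all small
$\zeta\ne0$. Given finitely many covectors, choose one $\zeta$ that works
for all of them, and then choose $(\alpha,\beta)$ outside finitely many
lines.

Consider a space $E_c(X,Y;\xi)$ in the list; for the opposite type,
exchange $X$ and $Y$. Put $Z_j=Y_{\xi_j}$ for $1\le j<q$, and $Z_q=0$.
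Define $g_0=\operatorname{id}$ and
\[
 g_i=\phi_{Z_i}^{\eta_i}\circ\dots\circ\phi_{Z_1}^{\eta_1},\qquad
 \Phi_i(\eta,x)=(g_i^*Y_x)(p).
\]
Differentiating the pullback gives~\eqref{eq:rows} with the
curves~\eqref{eq:curves}.

Let $S_\tau=E^{\tau+1}+\dots+E^L$, so that $S_L=0$. By (B), the map
$H_0(h)=hX(p)$ has a regular zero modulo $S_0$. Suppose that $H_{\tau-1}$
has a regular zero modulo $S_{\tau-1}$. Then Lemma~\ref{lem:split} applies
in $W=T_pM/S_\tau$, with $E$ the image of $E^\tau$. It gives a map
\[
 H_\tau=H_{\tau-1}+\sum_ly_l\Phi_{\rho(l)}(\eta,x_l)+b
\]
with a regular zero modulo $S_\tau$. Here $x$ and $y$ are new variables,
$|\eta|<\delta$, and
\[
 b=\sum_{i=1}^{q-1}
 \big(\alpha_iY_{\zeta_i}(p)+\beta_iX_{\zeta_i}(p)\big).
\]
After $L$ steps, $H_L$ has a regular zero as a map to $T_pM$.

We now introduce a scale $\mu$. For each $\tau$, use the corresponding data
to form the following plan.
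\begin{enumerate}
\item For $i=0,\dots,q$, first flow along $Z_i$ for time $\eta_i$ if
$1\le i<q$. Then, for each $l$ with $\rho(l)=i$, flow along $Y_{x_l}$ for
time $\mu y_l$.
\item Flow along $Z_i$ for time $-\eta_i$, for $i=q-1,\dots,1$.
\item Flow along each $Y_{\zeta_i}$ for time $\mu\alpha_i$.
\item Flow along each $X_{\zeta_i}$ for time $\mu\beta_i$.
\end{enumerate}
Parts (i)--(iii) consist of $k+3(q-1)$ flows along fields of the form
$Y_x$. Part (iv) consists of $q-1$ flows along fields of the form $X_x$. So
this plan has at most $2k+8q-6\le N(c)$ primitives. Concatenate the $L$
plans, and append a flow along $X$ for time $\mu h$.

Let $f(\mu,z)$ be the endpoint in a chart centered at $p$, where $z$
collects $h$ and all the nodes and weights. For $\mu=0$, part (ii) undoes
part (i), so $f(0,z)=0$ for every $z$. If only the time $\mu y_l$ is turned
on, the resulting diffeomorphism is
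\[
 g_{\rho(l)}^{-1}\circ\phi_{Y_{x_l}}^{\mu y_l}\circ g_{\rho(l)} .
\]
Its derivative in $\mu$, at $\mu=0$ and at $p$, is
$y_l\Phi_{\rho(l)}(\eta,x_l)$. Adding all contributions gives
$\partial_\mu f(0,z)=H_L(z)$.

Thus $f/\mu$ extends smoothly to $\mu=0$, where it equals $H_L$. For small
$\mu\ne0$, the map $f(\mu,\cdot)$ has a regular zero close to that of
$H_L$. By the chain rule, the corresponding plan is a regular loop. For
$\mu$ small enough, each of its coasting times has absolute value at most
$2\delta$. Since $\delta$ is arbitrarily small, the proposition follows.
\end{IEEEproof}

\section{Planners for generic systems}\label{sec:generic}

Here one dyadic space, of size $n-1$, is enough. We first express the rank
conditions through a polynomial in the jets of $X$ and $Y$. We then deal
with the points where this polynomial vanishes.

\begin{lemma}\label{lem:jet}
(A sufficient condition on jets). For each $n\ge2$, there are $r\ge1$ and a
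rule that assigns to $(X,Y)$ a section $P(X,Y)$ of
$(\Lambda^nTM)^{\otimes2}$, with the following properties.
\begin{enumerate}
\item The rule commutes with diffeomorphisms. In coordinates, $P$ is a
polynomial in the $r$-jet of $(X,Y)$.
\item If $P(X,Y)(p)\ne0$, then $\nu(p)\le n+10\log_2n-5$.
\item If $X(p)\ne0$, then $P(X,Y)(p)\ne0$ for some $r$-jet of $Y$ at $p$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Take the numbers $q$ and $d_j$ of the size $c=n-1$. By shortening the last
terms, choose integers $d'_0\ge\dots\ge d'_{q-1}\ge0$ with $d'_j\le d_j$
and sum $n-1$. Set $\xi_0=0$, and let
\[
 \Omega_\xi(p)=X(p)\wedge
 \bigwedge_{j<q}\ \bigwedge_{a<d'_j}\Psi_j^{(a)}(0).
\]

We compute this for one system. On $\real^n$, use coordinates $x$ and
$w_{j,a}$, where $0\le j<q$ and $0\le a<d'_j$. Write $\partial_{j,a}$ for
the coordinate field of $w_{j,a}$, and put $m=d'_0$. Take $X=\partial_x$
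and
\[
 Y=\sum_{a<m}\frac{x^a}{a!}\,\partial_{0,a}
 +\sum_{j\ge1}x^{m+j-1}\sum_{a<d'_j}w_{0,a}\,\partial_{j,a}.
\]
The field $Y_\zeta$ is obtained by replacing $x$ with $x+\zeta$. These
fields are tangent to the slice $x=0$. On that slice, for $a<m$, we have
$\ad_X^aY=\partial_{0,a}$ and
\[
 [Y_{\xi_i},\ad_X^aY]
 =-\sum_{j\ge1:\ a<d'_j}\xi_i^{m+j-1}\,\partial_{j,a}.
\]
For fixed $a$, the indices in this sum form an interval $1\le j\le J$. The
matrix $(\xi_i^{m+j-1})_{1\le i,j\le J}$ is invertible when the $\xi_i$ are
distinct and nonzero. Hence $\Omega_\xi(0)$ is a nonzero polynomial in
$\xi_1,\dots,\xi_{q-1}$.

Choose a multiindex $\gamma$ for which $\partial_\xi^\gamma\Omega_\xi(0)$ is
nonzero at $\xi=0$ in this example. For an arbitrary pair, define
\begin{align*}
 \Omega&=\partial_\xi^\gamma\Omega_\xi\big|_{\xi=0},\\
 \Omega'&=X\wedge Y\wedge\ad_XY\wedge\dots\wedge\ad_X^{n-2}Y,
\end{align*}
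and $P=\Omega\otimes\Omega'$. Both factors are fixed linear combinations of
exterior products of iterated brackets. This proves (i).

If $P(p)\ne0$, then $\Omega'(p)\ne0$ gives (A). Moreover, $\Omega_\xi(p)$
is nonzero for some arbitrarily small $\xi$, which gives (B).
Proposition~\ref{prop:planner} yields $\nu(p)\le1+N(n-1)$, which is (ii).

For (iii), straighten $X$ to $\partial_x$. Then $\Omega(p)$ and
$\Omega'(p)$ are polynomials in the jet of $Y$. The first is nonzero by the
example above, and the second by~\eqref{eq:chained}. So their product is
nonzero.
\end{IEEEproof}

Let $J^m$ be the space of $m$-jets at $0$ of pairs of vector fields on
$\real^n$. Write $\mathcal L_X$ for the Lie derivative, and define
$\Sigma_i\subset J^{r+i}$ by
\[
 X(0)\ne0,\qquad \mathcal L_X^aP(X,Y)(0)=0\quad(0\le a\le i).
\]

\begin{lemma}\label{lem:codim}
(Degeneracy along an orbit). The codimension of $\Sigma_i$ tends to
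infinity with $i$.
\end{lemma}

\begin{IEEEproof}
We use the real Zariski topology on the set $X(0)\ne0$. Since
$\Sigma_{i+1}$ lies in the preimage of $\Sigma_i$, the codimensions do not
decrease. Suppose that they equal a finite number $\kappa$ for all
$i\ge i_0$.

For $i\ge i_0$, an irreducible component of $\Sigma_i$ of codimension
$\kappa$ lies in the preimage of a component of $\Sigma_{i_0}$. That
preimage is irreducible and has codimension at least $\kappa$, so the two
sets coincide. Since $\Sigma_{i_0}$ has finitely many components, the
preimage of one of them lies in $\Sigma_i$ for infinitely many $i$, and
hence for all $i\ge i_0$.

Fix a jet in this component, and a polynomial field $X$ with the prescribed
jet. For every polynomial field $Y$ with the prescribed jet, all
$\mathcal L_X^aP(0)$ vanish. By analyticity, $P(X,Y)$ vanishes on the orbit
of $X$ through $0$. Choose $p'\ne0$ on this orbit. By polynomial
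interpolation, $Y$ can have the prescribed jet at $0$ and an arbitrary
$r$-jet at $p'$. This contradicts Lemma~\ref{lem:jet}(iii).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:generic}]
Choose $i$ such that $\Sigma_i$ has codimension greater than $n$. Let
$\Sigma$ be the set of jets at which
\[
 \mathcal L_X^aP(X,Y)=0=\mathcal L_Y^aP(Y,X)\qquad(0\le a\le i).
\]
This set is algebraic and invariant under coordinate changes. It lies in
the union of $\Sigma_i$, its counterpart with $X$ and $Y$ exchanged, and
the set $X(0)=Y(0)=0$. Hence it is a closed finite union of submanifolds of
codimension greater than $n$. By Thom's transversality theorem~\cite{GG},
the pairs whose jets avoid $\Sigma$ at every point of $M$ form an open and
dense set.

Take such a pair and a point $p$. After exchanging $X$ and $Y$ if
necessary, some $\mathcal L_X^aP(X,Y)(p)$ is nonzero. Then $P(X,Y)$ is
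nonzero at $p'=\phi_X^x(p)$ for every small $x\ne0$. Move from $p$ to $p'$,
perform a short regular loop given by Lemma~\ref{lem:jet}(ii), and return
along $X$. This is a regular loop at $p$ with two additional primitives,
and it can be made arbitrarily short.
\end{IEEEproof}

\section{Planners for simple groups}\label{sec:simple}

Let $\lie g$ be the complexification of $\lie g_0$. For left-invariant
fields, $Y_x=e^{x\ad_X}Y$. The dyadic spaces therefore make sense for
complex $X$, $Y$, and $\xi$. We work over $\mathbb C$ until the last step,
and we use the structure theory in~\cite{Hu}.

Let $X$ be regular semisimple. We write $\lie h_X$ for its centralizer,
$v_\alpha$ for the root vectors, and $\lie m_X$ for their span. With
respect to the Killing form, $\lie m_X=\lie h_X^\perp$. Call $X$
\emph{nonresonant} if, in addition, no nonzero element of the root lattice
vanishes on it. Almost every $X$ is nonresonant, and then the numbers
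$\alpha(X)$ are distinct and nonzero.

\begin{lemma}\label{lem:position}
(Controllability conditions). For almost every $(X,Y)\in\lie g\times\lie g$,
both elements are nonresonant, condition (A) holds, and
\begin{equation}\label{eq:borel}
 \lie m_X+[\lie b,\lie b]=\lie g
\end{equation}
for every Borel subalgebra $\lie b$ containing $Y$.
\end{lemma}

\begin{IEEEproof}
Fix a nonresonant $X$. By taking orthogonal complements, we see
that~\eqref{eq:borel} is equivalent to $\lie h_X\cap\lie b=0$. This is a
Zariski-open condition on $\lie b$.

To see that it can hold, choose positive roots for $\lie h_X$. Let
$\lie b^-$ be the negative Borel subalgebra, put
$Z=\sum_{\alpha>0}v_\alpha$, and take $\lie b=e^{\ad_Z}\lie b^-$. For
$h\in\lie h_X$, the component of $e^{-\ad_Z}h$ along a simple root $\alpha$
is $\alpha(h)v_\alpha$. So $h\in\lie b$ forces $h=0$.

The Borel subalgebras that fail~\eqref{eq:borel} thus form a proper
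subvariety of the flag variety, which has dimension $n-\dim\lie b$. Their
union has dimension less than $n$, and almost every $Y$ lies outside it.

For almost every pair, all root components of $Y$ relative to $X$ are
nonzero, and vice versa. By the Vandermonde determinant, the vectors in (A)
with $a\ge1$ then span $\lie m_X+\lie m_Y$. This sum is $\lie g$,
by~\eqref{eq:borel} and the inclusion $[\lie b,\lie b]\subset\lie m_Y$.
\end{IEEEproof}

Condition (A) is Zariski-open, so it holds outside a proper algebraic
subset of $\lie g_0\times\lie g_0$. By Lemma~\ref{lem:elementary}, this
already proves Theorem~\ref{thm:simple} for groups of bounded dimension. We
may therefore assume that $\lie g$ is classical and of large rank.

\subsection{Reaching prescribed root spaces}

Realize the roots in the standard way in $\real^r$, where $r$ is the rank,
or the rank plus one in type $A$. Each root has one of the forms
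$\pm e_a\pm e_b$, $\pm e_a$, or $\pm2e_a$.

For each root $\alpha$, choose a signed basis vector $u(\alpha)$ occurring
in it, called its \emph{head}. In type $A$, take $u(e_a-e_b)=e_a$.
Inspection of the four root systems shows that, for every index $m$ outside
the support of $\alpha$,
\begin{equation}\label{eq:head}
 u(\alpha)-e_m\quad\text{and}\quad\alpha-u(\alpha)+e_m
 \quad\text{are roots.}
\end{equation}

Divide $\{1,\dots,r\}$ into eight classes, each with at most
$\lceil r/8\rceil$ elements. Call a set of roots \emph{narrow} if it is
supported in the union of two classes. We assume that $r$ is so large that
\begin{equation}\label{eq:large}
 6\lceil r/8\rceil+\log_2(2r^2+1)\le r .
\end{equation}

Let $\torus_X=\exp(\ad\lie h_X)$. For
$t=(t_0,\dots,t_{q-1})\in\torus_X^q$, let $E_c(X,Y;t)$ be the span of
\[
 t_0\ad_X^aY\ \ (a<d_0),\qquad [t_jY,t_0\ad_X^aY]\ \ (a<d_j),
\]
where $1\le j<q$. The choice $t_j=e^{\xi_j\ad_X}$ gives the earlier
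definition. For $g\in\torus_X$, we have
\begin{equation}\label{eq:equivariant}
 gE_c(X,Y;t)=E_c(X,Y;gt).
\end{equation}

\begin{lemma}\label{lem:narrow}
(Narrow sets of roots). Let $X$ be nonresonant, and let $A$ be a nonempty
narrow set. For every $Y$ outside a proper algebraic subset of $\lie g$,
some $E_{|A|}(X,Y;t)$ maps onto $\spn\{v_\alpha\mid\alpha\in A\}$ under the
coordinate projection $\pi_A$.
\end{lemma}

\begin{IEEEproof}
For fixed $t$, surjectivity is a Zariski-open condition on $Y$. So one
example suffices.

Let $J$ be a union of two classes that supports $A$. List $A$ so that roots
with the same head are consecutive. Cut this list into segments
$A_0,\dots,A_{q-1}$ with $|A_j|\le d_j$. Consider the pairs $(j,u)$ for
which $j\ge1$ and $u$ is the head of a root in $A_j$. There are at most
$2|J|+q$ such pairs, and $q\le\log_2(2r^2+1)$. By~\eqref{eq:large}, we can
give them distinct indices $m(j,u)$ outside $J$. Put
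\[
 \sigma_{j,u}=u-e_{m(j,u)},\qquad
 \alpha'=\alpha-\sigma_{j,u(\alpha)}\quad(\alpha\in A_j).
\]
By~\eqref{eq:head}, these are roots. They are distinct from one another and
from the elements of $A$. Define
\[
 Z_j=\sum_uv_{\sigma_{j,u}},\qquad
 Y=\sum_{\alpha\in A_0}v_\alpha
 +\sum_{j\ge1}\Big(Z_j+\sum_{\alpha\in A_j}v_{\alpha'}\Big).
\]

The roots of $Y$ supported in $J$ are those of $A_0$. Hence
\[
 \pi_A\ad_X^aY=\sum_{\alpha\in A_0}\alpha(X)^av_\alpha .
\]
Now let $\beta$ be a root occurring in $Y$. The sum $\sigma_{j,u}+\beta$
can be supported in $J$ only if $\beta$ has coefficient $+1$ at the index
$m(j,u)$. This means that $\beta=\alpha'$ for some $\alpha\in A_j$ with
head $u$, and then the sum is $\alpha$. Therefore
\[
 \pi_A[Z_j,\ad_X^aY]=\sum_{\alpha\in A_j}n_\alpha\,\alpha'(X)^av_\alpha,
\]
with nonzero structure constants $n_\alpha$. The root values are distinct
and $|A_j|\le d_j$. By the Vandermonde determinant, the displayed vectors
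with $a<d_j$ span the root spaces of $A_j$, for each $j\ge0$.

It remains to approximate $Z_j$. Let $t_j(\lambda)\in\torus_X$ multiply
$v_\beta$ by $\lambda^{w}$, where $w$ is the sum of the coefficients of
$\beta$ at the indices $m(j,u)$ with this $j$. Then
$\lambda\,t_j(\lambda)Y\to Z_j$ as $\lambda\to0$. Surjectivity is an open
condition, so $t_0=\operatorname{id}$ and $t_j=t_j(\lambda)$ work for small
$\lambda>0$.
\end{IEEEproof}

Say that $Y$ is \emph{adapted} to $X$ if the conclusion of
Lemma~\ref{lem:narrow} holds for all nonempty narrow sets, under each of
the finitely many identifications of the roots with the standard ones. By
Fubini's theorem, in almost every pair each element is adapted to the
other.

Fix such a pair. Say that a subspace $U$ \emph{extends to} $U'$ with sizes
$c_1,\dots,c_L$ if the following holds. Any finitely many vectors of $U'$
can be approximated, to any accuracy, by vectors of a single space
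\[
 U+E_{c_1}(X,Y;t^1)+\dots+E_{c_L}(X,Y;t^L).
\]
Extensions can be composed, and the lists of sizes are then concatenated.
If $U'=\lie g$, approximating a basis shows that one of these spaces equals
$\lie g$.

\begin{lemma}\label{lem:fill}
(Adding the missing roots). Let $X$ be nonresonant, and let $Y$ be adapted
to $X$. Let $U$ be a sum of root spaces, possibly together with $\lie h_X$,
from which exactly $m$ root spaces are missing. Then $U$ extends to
$U+\lie m_X$ with at most $128$ sizes whose sum is $m$.
\end{lemma}

\begin{IEEEproof}
We first describe one step. Given $h\in\real^r$ and $\vartheta\ge0$, let
$A$ consist of the missing roots with $\langle h,\alpha\rangle>\vartheta$.
Suppose that $A$ is nonempty and narrow, and take $E=E_{|A|}(X,Y;t)$ from
Lemma~\ref{lem:narrow}.

Give $v_\beta$ the degree $\langle h,\beta\rangle$, and give $\lie h_X$
degree zero. For each $\alpha\in A$, the space $U+E$ contains a vector
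$v_\alpha+w_\alpha$ in which all components of $w_\alpha$ have degree at
most $\vartheta$. Let $g_s\in\torus_X$ multiply $v_\beta$ by
$e^{s\langle h,\beta\rangle}$. Then $g_sU=U$, and
\[
 e^{-s\langle h,\alpha\rangle}g_s(v_\alpha+w_\alpha)\longrightarrow
 v_\alpha\qquad(s\to\infty).
\]
By~\eqref{eq:equivariant}, $U$ extends to
$U+\spn\{v_\alpha\mid\alpha\in A\}$ with the single size $|A|$.

We apply this step repeatedly, omitting it whenever $A$ is empty. First,
for each two classes $Q$, $Q'$ and each choice of the two signs, use
\[
 h=\pm\sum_{a\in Q}e_a\pm\sum_{a\in Q'}e_a,\qquad\vartheta=1 .
\]
The set $A$ is supported in $Q\cup Q'$. These $112$ steps add every root
whose support meets two classes.

Each root that is still missing is supported in one class. For each class
$Q$ and each sign, now use
\[
 h=\pm\sum_{a\in Q}a\,e_a,\qquad\vartheta=0 .
\]
The set $A$ is supported in $Q$, and no root supported in $Q$ is orthogonal
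to $h$. So these $16$ steps add all remaining roots. Each missing root is
counted exactly once.
\end{IEEEproof}

\subsection{Reaching the whole Lie algebra}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:simple}]
The lower bound is Lemma~\ref{lem:elementary}(ii). For the upper bound, it
remains to treat the classical algebras satisfying~\eqref{eq:large}. Fix a
complex pair as in Lemma~\ref{lem:position}, in which each element is
adapted to the other. By Lemma~\ref{lem:fill}, the zero space extends to
$\lie m_X$ with at most $128$ sizes, of sum $\dim\lie m_X$.

We obtain the other directions from dyadic spaces of the opposite type. Let
$\lie b$ be a Borel subalgebra containing $\lie h_Y$. Choose $h\in\lie h_Y$
whose root values are real, distinct, and nonzero, and are negative on the
roots of $[\lie b,\lie b]$. Grade $\lie g$ by the eigenvalues of $\ad_h$,
and put $g_s=e^{s\ad_h}\in\torus_Y$.

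A basis of $\lie m_X$ in echelon form shows that, as $s\to\infty$, the
space $g_s\lie m_X$ converges to the space $U$ spanned by the
highest-degree components of the elements of $\lie m_X$.
By~\eqref{eq:borel}, each nonzero element of $\lie h_Y$ is such a
component. Thus $U$ is the sum of $\lie h_Y$ and some root spaces of $Y$.
Exactly $n-\dim\lie m_X$ root spaces are missing from it.

Apply Lemma~\ref{lem:fill} with $X$ and $Y$ exchanged. It gives a sum $S$
of at most $128$ spaces $E_c(Y,X;t)$, of total size $n-\dim\lie m_X$, with
$U+S=\lie g$. For large $s$ we then have $g_s\lie m_X+S=\lie g$, that is,
\[
 \lie m_X+g_s^{-1}S=\lie g .
\]
By~\eqref{eq:equivariant}, $g_s^{-1}S$ is a sum of the same kind as $S$.
Approximating a basis of $\lie m_X$ as in the first paragraph, we find at
most $256$ dyadic spaces, of total size $n$, whose sum is $\lie g$.

We finally return to real fields and small real parameters. Keep the sizes
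and types just found, and choose a nonzero $n\times n$ minor $\Delta$ of
the matrix of spanning vectors. For our fixed pair, $\Delta$ is a nonzero
linear combination of characters in the torus parameters. Substitute
$e^{\xi\ad_X}$ or $e^{\xi\ad_Y}$ for each parameter, with a separate
variable $\xi$ each time. By nonresonance, distinct characters become
distinct exponential functions. Hence $\Delta$ remains nonzero.

After this substitution, $\Delta$ is an entire function of $X$, $Y$, and
the variables $\xi$. Its Taylor coefficients at $\xi=0$ are polynomials in
$(X,Y)$, and one of them is nonzero. That polynomial does not vanish
identically on the real form $\lie g_0\times\lie g_0$. For a real pair
outside its zero set, $\Delta$ is nonzero at some arbitrarily small real
parameters. So (B) holds.

Condition (A) also holds outside a proper algebraic set. By
Proposition~\ref{prop:planner} and~\eqref{eq:cost},
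\[
 \nu\le n+2560\log_2(n+1),
\]
which completes the proof.
\end{IEEEproof}

\section{Conclusions}

For generic two-input systems, and for generic left-invariant pairs on
groups with simple complexified Lie algebra, smooth local planning in
arbitrarily short time takes $n+O(\log n)$ motion primitives. The parameter
count behind switch-optimality is therefore correct for these systems up to
a logarithmic term. Questions left open include (i) whether this term can
be replaced by a constant, (ii) whether the same count is compatible with a
duration within a constant factor of the minimum time, and (iii) whether
similar bounds hold on $\mathrm{SE}(d)$ and on free nilpotent groups.

\end{document}
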